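# Random Warping Series in Square-Root Time: Exact Features for Constant-Length Probes and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Warping Series (RWS) embed $N$ time series of length $L$ through their Dynamic Time Warping (DTW) distances to $R$ short random series, which we call *probes*. The standard computation takes $O(NRL)$ time. In this work, we determine how far this cost can be lowered for bounded scalar series, squared ground cost, no warping window, and probes of constant length. With i.i.d. Gaussian probes, the same feature matrix can be computed exactly, for every such input, in expected time $O(NL)+NR\sqrt L\,\mathrm{polylog}\,L$. The saving comes from the random offset shared by the entries of a probe. A probe with well-separated entries and a uniform offset of width $\Theta(L^{-\alpha})$, $0\le\alpha\le1$, costs $L^{(1+\alpha)/2}\,\mathrm{polylog}\,L$ in expectation. We then give conditional lower bounds showing that no smaller exponent holds for all constant probe lengths, even with preprocessing time bounded by any fixed polynomial. For random offsets we assume the Orthogonal Vectors hypothesis, and for i.i.d. Gaussian probes we assume its average-case version.

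## 1 Introduction

DTW is a standard dissimilarity between time series, but comparing all pairs in a large collection is expensive. Wu et al. (2018) proposed to compare each series only with $R$ random probes of a small length $D$. The resulting RWS features define a positive definite kernel and reduce the cost from $O(N^2L^2)$ to $O(NRL)$ for constant $D$. However, the data have size $NL$ and the feature matrix has size $NR$. This leaves open whether every feature needs a full pass over its series.

One line of research accelerates a single DTW computation, through multiresolution alignment (Salvador and Chan, 2007), coarse lower bounds (Sakurai et al., 2005), or a promise that the distance is small (Kuszmaul, 2019). These methods do not guarantee exact RWS features in time sublinear in $L$. Another line preprocesses a long curve for distance queries. For exact DTW, the algebraic oracle of Brüning et al. (2023) has logarithmic query time, but its size is $O(DL)^{\mathrm{poly}(D)}$. Conditional lower bounds for curve queries, such as those of Bringmann et al. (2022), let an adversary choose the query. They therefore say little about RWS, whose queries are random by design.

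In this paper, we show that this randomness halves the exponent of $L$. Throughout, series are scalar and bounded, the ground cost is squared, and there is no warping window. After $O(L)$ preprocessing, a coarse-to-fine dynamic program returns the exact feature of a Gaussian probe in expected time $(D\log L)^{O(D)}\sqrt L$. The expectation is over the probe alone, and the program never takes more than $O(DL)$ time. We also construct series on which about $\sqrt L$ alignments nearly tie, and on which resolving the tie solves a hard search problem. Under an average-case Orthogonal Vectors (OV) hypothesis, for every $c\ge1$ and small $\epsilon>0$ there is a constant $D$ for which Gaussian features cannot be computed in expected time $O(NL^c+NRL^{1/2-\epsilon})$. Under the usual worst-case OV hypothesis, we obtain matching exponents for well-separated probes with a random offset, for all widths between $\Theta(1)$ and $\Theta(1/L)$.

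## 2 DTW Features and Existing Complexity Bounds

We first fix the notation and the probe distributions, and then review the closest earlier results.

**Alignments and RWS Features.** Let $x\in\mathbb R^L$ and $\omega\in\mathbb R^D$, with $L,D\ge2$. A warping path is a sequence of cells from $(1,1)$ to $(L,D)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. The RWS feature is

$$\phi_\omega(x)=\min_{\text{paths}}\ \sum_{(i,l)\in\text{path}}(x_i-\omega_l)^2 .$$

We call $l$ the *row* of the cell $(i,l)$. Probes are drawn independently of each other after the data are fixed. We consider two kinds.

- A *Gaussian probe* has i.i.d. $\mathcal N(0,\sigma^2)$ entries, as in Wu et al. (2018). A random probe length is handled by conditioning on it.
- An *$\alpha$-offset probe*, for $0\le\alpha\le1$, is $w+s\mathbf 1$. Here $w\in[-6,6]^D$ is arbitrary subject to $|w_i-w_j|\ge1/(2D)$ for $i\ne j$, and $s$ is uniform on $[0,L^{-\alpha}/100]$. Each probe may have its own $w$.

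We count operations on a real RAM without a rounding instruction. For the reductions, it may draw uniform and Gaussian variates and evaluate the Gaussian density. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

**Existing Algorithms and Lower Bounds.** For two long series, DTW has no strongly subquadratic algorithm under the Strong Exponential Time Hypothesis (SETH) (Abboud et al., 2015a; Bringmann and Künnemann, 2015). Exact oracles of near-linear size are known for the discrete Fréchet distance with queries of at most four vertices (Aronov et al., 2024), and for the continuous Fréchet distance on the line (Blank and Driemel, 2024). Lower bounds after polynomial preprocessing are known for Fréchet near-neighbor search (Bringmann et al., 2022), Fréchet oracles (Blank, 2026) and elastic subsequence matching (Chao et al., 2026). These concern worst-case queries.

We use several earlier ideas. Exact coarse-to-fine dynamic programming appears in Raphael (2001), and bounding a hierarchical search by its near-optimal cells appears in Munos (2011). Our Lemma 2 is an isolation argument in the spirit of Mulmuley et al. (1987) and Beier and Vöcking (2006). Encoding an OV instance by very short queries follows Bringmann et al. (2022). The new ingredients are the count of near-optimal alignments under one random offset and a hard instance that survives this offset.

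## 3 Exact Features via Near-Optimal Segmentations

A *segmentation* $t$ is a tuple of integer *cuts* $0\le t_1\le\dots\le t_{D-1}\le L$. With $t_0=0$ and $t_D=L$, it assigns the entries $t_{l-1}<i\le t_l$ to row $l$. Rows may be empty. Put

$$S_\tau=\sum_{i\le\tau}x_i,\qquad P_l(\tau)=\sum_{i\le\tau}(x_i-\omega_l)^2,\qquad \delta_l=\omega_l-\omega_{l+1}.$$

The total squared cost of the assignment separates over the cuts:

$$Q(t)=P_D(L)+\sum_{l=1}^{D-1}f_l(t_l),\qquad f_l(\tau)=P_l(\tau)-P_{l+1}(\tau)=\delta_l\big((\omega_l+\omega_{l+1})\tau-2S_\tau\big).\tag{1}$$

Let $Q^*=\min_tQ(t)$ and $h=\|x\|_\infty+\|\omega\|_\infty$. In any minimization problem, we call a solution *$\eta$-optimal* if its cost is within $\eta$ of the minimum.

**Proposition 1.** *We have*

$$\phi_\omega(x)=\min_{t:\,t_1\ge1}\Big[Q(t)+\sum_{l=2}^D\mathbf 1\{t_l=t_{l-1}\}(x_{t_l}-\omega_l)^2\Big],\tag{2}$$

*and $Q^*\le\phi_\omega(x)\le Q^*+(D-1)h^2$.*

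*Proof.* Given a path, let $t_l$ be the last index matched to row $l$. The path contains the cells $(i,l)$ with $t_{l-1}<i\le t_l$, and it contains $(t_l,l)$ when this range is empty. Conversely, these cells form a path for every segmentation with $t_1\ge1$. This proves (2) and the lower bound. Any segmentation becomes a path after adding the cell $(\max\{t_l,1\},l)$ for each empty row. There are at most $D-1$ such rows, and each added cell costs at most $h^2$. ∎

### 3.1 Computation of the Features

We store $\|x\|_\infty$ and the prefix sums of $x_i$ and $x_i^2$. This takes $O(L)$ time, after which each value $P_l(\tau)$ is available in constant time. Let $b_0$ be the least power of two greater than $L$, and let $\lambda=1+\log b_0$.

> **Algorithm 1: Exact RWS Feature by Coarse-to-Fine Pruning**
>
> **Input:** the preprocessed series $x$ and a probe $\omega$. **Output:** $\phi_\omega(x)$.
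>
> 1. Set $T=\{0\}$.
> 2. For $b=b_0,b_0/2,\dots,1$:
>    - For each $\tau\in T$, compute the least cost $C(\tau)$ of a segmentation with all cuts in $T$ and some cut equal to $\tau$.
>    - Keep $T_b=\{\tau\in T:\ C(\tau)\le\min_TC+Dbh^2\}$.
>    - If $b>1$, set $T=\big(T_b\cup(T_b+b/2)\big)\cap[0,L]$.
> 3. Return the minimum of (2) over cuts in $T_1\cup\{L\}$.

Each round takes $O(D|T|)$ time. Running minima over the sorted set $T$ give

$$F_l(\tau)=f_l(\tau)+\min_{\tau'\le\tau}F_{l-1}(\tau'),\qquad G_l(\tau)=f_l(\tau)+\min_{\tau'\ge\tau}G_{l+1}(\tau'),$$

starting from $F_0=G_D=0$. Then $C=P_D(L)+\min_{1\le l<D}(F_l+G_l-f_l)$. Step 3 is similar. On $(T_1\cup\{L\})\setminus\{0\}$, start from $E_1=P_1$, compute

$$E_l(\tau)=\min\Big\{E_{l-1}(\tau)+(x_\tau-\omega_l)^2,\ \ P_l(\tau)+\min_{\tau'<\tau}\big(E_{l-1}(\tau')-P_l(\tau')\big)\Big\},$$

and return $E_D(L)$. The total time is $O(D\sum_b|T_b|)$. Since $T_b$ consists of multiples of $b$, this is always $O(DL)$.

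**Proposition 2.** *Algorithm 1 returns $\phi_\omega(x)$. Every point of $T_b$ is a cut of a $2Dbh^2$-optimal segmentation.*

*Proof.* Let $t^*$ minimize (2), and let $t^{(b)}$ round its cuts down to multiples of $b$. Moving a cut by one position changes its term in (1) by at most $h^2$. Proposition 1 therefore gives

$$Q(t^{(b)})\le\phi_\omega(x)+(D-1)(b-1)h^2\le Q^*+Dbh^2 .$$

Suppose the cuts of $t^{(b)}$ lie in $T$ at round $b$, as they do for $b=b_0$. Then $Q^*\le\min_TC\le Q^*+Dbh^2$. Hence all these cuts are kept, and every kept point has $C(\tau)\le Q^*+2Dbh^2$. The next set $T$ contains the cuts of $t^{(b/2)}$. By induction, $T_1$ contains all cuts of $t^*$. ∎

### 3.2 Running Time of the Features

It remains to count the positions used by near-optimal segmentations. A simple example suggests the answer. For $D=2$ and the ramp $x_i=i/L$, the function $f_1$ is a parabola with curvature of order $1/L$. When its minimum is interior, about $\sqrt L$ cuts are within $O(1)$ of it. We show that, for constant $D$, a random offset prevents any series from being much worse.

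**Definition 1.** Let $w\in\mathbb R^D$ have distinct entries. Put $V=\sum_l|w_l-w_{l+1}|$ and $c_{ij}=V/|w_i-w_j|\ge1$. A *chain* is a sequence of index intervals $[i,j]$ with $i<j$ that starts at $[1,D]$ and strictly decreases under inclusion. The *separation number* of $w$ is

$$\Gamma(w)=\sum_{\text{chains}}\ \prod_{[i,j]\in\text{chain}}6\lambda c_{ij}.$$

A chain has at most $D-1$ members, and there are at most $D^{2D}$ chains.

**Theorem 1.** *Fix $x\in\mathbb R^L$, a vector $w$ with distinct entries, and $H>0$. Let $\omega=w+s\mathbf 1$, where $s$ has density at most $\rho$. The running time $\mathcal T$ of Algorithm 1 satisfies*

$$\mathbb E\big[\mathcal T\,\mathbf 1\{h\le H\}\big]=O\Big(D\,\Gamma(w)\Big(\lambda+D^{3/2}H\sqrt{\rho\lambda L/V}\Big)\Big).$$

*Proof.* Fix a round $b$ and put $\eta=2DbH^2$. Consider the tree of dyadic subintervals of $[0,b_0)$ that meet $[0,L]$. It has $\lambda$ levels, so $\sum_J|J|\le2\lambda L$.

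*Local problems.* For a dyadic interval $J$ and $1\le i<j\le D$, the *local problem* $(J,i,j)$ minimizes $\sum_{l=i}^{j-1}f_l(t_l)$ over integers $t_i\le\dots\le t_{j-1}$ in $J\cap[0,L]$. The differences $\delta_l$ do not depend on $s$. By (1), the cost of a tuple is an affine function of $s$ with slope $2M(t)$, where

$$M(t)=\sum_{l=i}^{j-1}\delta_lt_l .$$

If all cuts of the tuple lie in $[u,u+\ell)$, then

$$M(t)-(w_i-w_j)u=\sum_{l=i}^{j-1}\delta_l(t_l-u)\tag{3}$$

lies in an interval of length at most $V\ell$ that does not depend on $u$. In particular, the slopes of the local problem lie in an interval of length $2V|J|$.

Let $U$ be the largest value of $|M(t)-M(t')|/V$ over all local problems and all pairs $t,t'$ of their $\eta$-optimal tuples. Lemma 2 (see Appendix A.1) and a union bound give

$$\mathbb P[U>z]\le\sum_{J,\ i<j}\rho\,\frac{8\eta\cdot2V|J|}{(2Vz)^2}\le\frac{4\rho\eta D^2\lambda L}{Vz^2}.$$

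Integrating this tail bound yields

$$\mathbb E\,U\le4D\sqrt{\rho\eta\lambda L/V}.\tag{4}$$

*Active intervals.* We now fix $s$. Say that $J$ is *active with type $[i,j]$* if some $\eta$-optimal segmentation, called a witness, has exactly the cuts $t_i,\dots,t_{j-1}$ in $J$. These cuts are $\eta$-optimal for $(J,i,j)$. Indeed, any local tuple can replace them without violating the order of the cuts, and (1) is a sum over cuts.

Let $\nu_{ij}(\ell)$ count the intervals of length $\ell$ that are active with type $[i,j]$. Choose a witness for each one. Define its *top* as its largest dyadic ancestor, possibly itself, that contains no further cut of the witness.

Suppose two such intervals, with left ends $u$ and $u'$, have the same top $J$. Both witnesses give $\eta$-optimal tuples of $(J,i,j)$, so (3) implies

$$|w_i-w_j|\,|u-u'|\le VU+V\ell .$$

Left ends are multiples of $\ell$. Hence the number of these intervals with top $J$ is at most

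$$\min\{2c_{ij}(1+U/\ell),\ |J|/\ell\}.\tag{5}$$

*Counting by type.* Let $\Gamma_{ij}$ be the part of $\Gamma(w)$ contributed by chains ending at $[i,j]$. We claim that, for every dyadic length $\ell$,

$$\nu_{ij}(\ell)\le\Gamma_{ij}(1+U/\ell).\tag{6}$$

For type $[1,D]$ the top is the root, and (5) proves the claim. For another type, assume (6) for all types strictly containing $[i,j]$, and let $\Gamma'$ be the sum of their coefficients. A top is now a child of an interval that is active with one of these larger types. So there are at most $2\Gamma'(1+U/\ell')$ tops of length $\ell'$.

We multiply this count by (5), using the first bound in (5) for the term $1$ and the second for the term $U/\ell'$. The tops of length $\ell'$ then account for at most

$$2\Gamma'\big(2c_{ij}(1+U/\ell)+U/\ell\big)\le6c_{ij}\Gamma'(1+U/\ell)$$

intervals. There are at most $\lambda$ values of $\ell'$, and $\Gamma_{ij}=6\lambda c_{ij}\Gamma'$. This proves (6).

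*Summing over rounds.* If $h\le H$, Proposition 2 shows that $[\tau,\tau+b)$ is active for every $\tau\in T_b$. Thus $|T_b|\le\Gamma(w)(1+U/b)$, and (4) gives

$$\mathbb E\big[|T_b|\,\mathbf 1\{h\le H\}\big]\le\Gamma(w)\Big(1+4DH\sqrt{2D\rho\lambda L/(Vb)}\Big).$$

Summing over the $\lambda$ powers of two $b$ completes the proof. ∎

**Theorem 2.** *Let $x\in[-r,r]^L$. After $O(L)$ preprocessing, Algorithm 1 computes $\phi_\omega(x)$ exactly in expected time*

*(a) $(1+r)(D\log L)^{O(D)}L^{(1+\alpha)/2}$ for an $\alpha$-offset probe;*

*(b) $(1+r/\sigma)(D\log L)^{O(D)}\sqrt L$ for a Gaussian probe.*

*Proof.* For (a), apply Theorem 1 with $\rho=100L^\alpha$ and $H=r+7$. Here $V\ge1/(2D)$ and $c_{ij}\le24D^2$.

For (b), rescale so that $\sigma=1$. Let $s$ be the mean of the entries of $\omega$, and let $w=\omega-s\mathbf 1$. Then $s$ is independent of $w$ and has density at most $\sqrt D$. Put $\beta=\sqrt{2\ln(2DL)}$ and $\xi=1/(D^2L)$. With probability at least $1-2/L$, we have $\|\omega\|_\infty\le\beta$ and $|\omega_i-\omega_j|\ge\xi$ for all $i\ne j$. The complementary event contributes $O(D)$ to the expected time.

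On the good event, $h\le r+\beta$ and $V\le2D\beta$. We apply Theorem 1 conditionally on $w$, with $H=r+\beta$. With the gaps $|w_i-w_j|$ held fixed, both $\Gamma$ and $\Gamma/\sqrt V$ increase with $V$. We may therefore replace $V$ by $2D\beta$. It remains to bound, for each chain,

$$\mathbb E\prod_{[i,j]\in\text{chain}}\frac{\mathbf 1\{|\omega_i-\omega_j|\ge\xi\}}{|\omega_i-\omega_j|}.$$

The largest interval of a chain has an endpoint that belongs to no later interval. Integrating over that coordinate bounds its factor by $1+\ln(1/\xi)$, whatever the other coordinates are. Repeating this down the chain bounds the expectation by $(1+\ln(1/\xi))^{D-1}$. Summing over the chains proves (b). ∎

By linearity of expectation, for constant $D$ and $r/\sigma$ the full Gaussian feature matrix costs $O(NL)+NR\sqrt L\,\mathrm{polylog}\,L$. The features are unchanged, and so is any predictor trained on them.

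## 4 Lower Bounds

We now show that heavier preprocessing, and sharing work between series or probes, cannot lower these exponents for all constant $D$. The OV problem asks whether two lists of $W$ vectors in $\{0,1\}^{\lceil C\log W\rceil}$ contain an orthogonal pair, one vector from each list. Both hypotheses below concern randomized algorithms that are always correct, in the machine model of Section 2.

**Hypothesis 1 (OV).** For every $\delta>0$ there is $C$ such that OV cannot be solved on all inputs in expected time $O(W^{2-\delta})$.

**Hypothesis 2 (Average-Case OV).** For every $\delta>0$ there are $C$ and $\pi\in(0,1)$ such that OV cannot be solved in expected time $O(W^{2-\delta})$ when all entries are i.i.d. Bernoulli$(\pi)$.

Hypothesis 1 follows from randomized SETH (Williams, 2005). Hypothesis 2 is stronger and less tested. Its input distribution was studied by Kane and Williams (2019). The best algorithm we know for general $\pi$ takes time $W^{2-\Omega(\log\log C/\log C)}$ (Alman et al., 2024), which is consistent with the hypothesis.

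### 4.1 A Series with Many Competing Alignments

**Setup.** A *box* is a product set $\Pi_B=\Pi_{B,1}\times\dots\times\Pi_{B,k}\subseteq[n]^k$. Given boxes $\Pi_1,\dots,\Pi_K$, extend the index $B$ periodically to all positive integers. We store one box in each period of a series and add a slow ramp. The offset of a probe selects a place on the ramp. The ramp is flat enough that $K$ consecutive periods compete there, so every box takes part. Set

$$D=k+3,\qquad q=k+1,\qquad p=16q^2n,$$

$$\mu=\frac1{4pq},\qquad\theta=\frac\mu{100},\qquad\gamma=\frac\theta q,\qquad g=\frac{\gamma}{10^4pK^2}.$$

Choose an integer $m$ with $4K\le m\le1/(10g)$, and put $\zeta=gm$ and $L=2pm$. Define

$$y_i=4+\frac{i-1/2}{p}\quad(i\in[p]),\qquad i_l(a)=16qnl+a\quad(l\in[k],\ a\in[n]).$$

**The Series.** The base series $x^0$ has $m$ periods. Period $B$ consists of $p$ *low* entries followed by $p$ *high* entries:

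$$gB-y_1,\ \dots,\ gB-y_p,\quad gB+y_1,\ \dots,\ gB+y_p .$$

To obtain $x$, for every $B$, $l$ and $a\notin\Pi_{B,l}$, add $\theta$ to high entry $i_l(a)$ of period $B$ and subtract $\theta$ from the next entry. Call the cut position between these two entries *marked*. The prefix sums of $x$ exceed those of $x^0$ by $\theta$ at marked positions and agree with them elsewhere. Also $x\in[-6,6]^L$.

**The Probes.** For $\omega\in\mathbb R^D$, write $s=(\omega_1+\omega_D)/2$ and $w=\omega-s\mathbf 1$. For $a\in[n]^k$, let $\Omega_a$ be the set of probes satisfying

$$s\in[\zeta/4,\zeta/2],\qquad w_D\in[0.9,1],\qquad\Big|w_2-4-\frac1{2q}\Big|\le\frac np,$$

$$\Big|\frac{w_{l+1}+w_{l+2}}2-4-\frac{i_l(a_l)}p\Big|\le\frac1{8p}\qquad(l\in[k]).\tag{7}$$

These conditions restrict $D$ independent linear forms. The sets $\Omega_a$ are thus disjoint parallelepipeds of equal volume $\Theta_k(\zeta n^{-k})$, and they do not depend on the boxes.

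The deviations $d_l=w_{l+1}-4-(l-\frac12)/q$ satisfy $|d_1|\le n/p$ and $|d_l+d_{l+1}|\le4n/p$. Hence $|d_l|\le1/(4q)$ for all $l\in[q]$. It follows that

$$w_1=-w_D,\qquad4\le w_2<\dots<w_{D-1}\le5,\qquad w_{l+2}-w_{l+1}\ge\frac1{2q}\quad(l\in[k]).\tag{8}$$

**Lemma 1.** *For $\omega\in\Omega_a$ there is a number $Y$, computable in $O(D+\log L)$ time after $O(L)$ preprocessing, with the following properties. If $a$ belongs to some box, then $\phi_\omega(x)\le Y+\gamma/100$. Otherwise $\phi_\omega(x)\ge Y+3\gamma/4$.*

The proof is in Appendix A.2.

### 4.2 Hardness of the Feature Matrix

Consider algorithms that receive $N$ series in $[-6,6]^L$ and $R$ probes of length $D$, and always return all $NR$ features within additive error $L^{-\epsilon}$. Exact algorithms are a special case. Constants hidden in $O(\cdot)$ may depend on $D$.

**Theorem 3.** *Fix $c\ge1$ and $0<\epsilon<1/2$.*

*(a) Under Hypothesis 1, for each $\alpha\in[0,1]$ there is a constant $D$ such that no such algorithm has expected time $O(NL^c+NRL^{(1+\alpha)/2-\epsilon})$ on $\alpha$-offset probes.*

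*(b) Under Hypothesis 2, there is a constant $D$ such that no such algorithm has expected time $O(NL^c+NRL^{1/2-\epsilon})$ on Gaussian probes with $\sigma=1$.*

*Proof.* Suppose the algorithms exist for every $D$. We solve OV for every $C$ in expected time $O(W^{2-\epsilon/(6c)})$. In part (b) we take $\alpha=0$.

*From vectors to boxes.* Set

$$K=\lceil W^{1/(3c)}\rceil,\qquad v=\lfloor(\epsilon/3)\log K\rfloor,\qquad n=2^{v+1},\qquad k=\lceil10cC/\epsilon\rceil .$$

For large $W$, the coordinates split into $k$ chunks of at most $v$ bits. For each chunk, give its bit strings disjoint nonempty sets of labels in $[n]$. Encode a vector of the second list by a tuple $a\in[n]^k$ of labels of its chunks.

A vector of the first list defines a box: its $l$-th factor consists of the labels of strings orthogonal to its $l$-th chunk. Two vectors are orthogonal exactly when the tuple lies in the box. Divide the boxes into $N=\lceil W/K\rceil$ groups of size $K$, padding with empty boxes, and build one series for each group.

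*Choice of length.* Define $m_*$ by

$$(2pm_*)^{1+\alpha}=\frac p{5g}=\frac{2000p^2K^2}{\gamma},$$

and take $m=\lfloor m_*\rfloor$. Then $m_*\ge22K$ and $gm_*=(2pm_*)^{-\alpha}/10$. So $m$ is admissible, and

$$\zeta=(m/m_*)^{1+\alpha}L^{-\alpha}/10\ge L^{-\alpha}/25.$$

Moreover, $L^{1+\alpha}=O(K^2n^3)=O(K^{2+\epsilon})$. This gives

$$L^c=O(W),\qquad L^{(1+\alpha)/2-\epsilon}\le L^{(1+\alpha)(1-\epsilon)/2}=O(K^{1-\epsilon/2}).\tag{9}$$

Since $L\ge K$ and $\gamma=\Omega(K^{-\epsilon/3})$, the permitted error is below $\gamma/4$ for large $W$.

Suppose we can generate $R=O(W)$ probes of the required distribution that include a point of $\Omega_a$ for each encoded vector $a$. By Lemma 1, the feature matrix then decides the OV instance. By (9), the expected time, including the construction and the tests, is

$$O(NWK^{1-\epsilon/2})=O(W^{2-\epsilon/(6c)}).$$

*Probes for (a).* For each encoded vector, take a point of $\Omega_a$ with $s=\zeta/4$. By (8), its entries lie in $[-6,6]$ and are at least $1/(2D)$ apart. Adding any offset in $[0,L^{-\alpha}/100]$ keeps it in $\Omega_a$. This gives the required $\alpha$-offset probes.

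*Probes for (b).* Give a chunk string of probability $\pi_z$ exactly $\lceil2^v\pi_z\rceil$ labels. This uses at most $n$ labels per chunk. Encode each occurrence of a string by an independent uniform choice among its labels, so that every label has probability at most $2/n$. Then draw a uniform point of $\Omega_a$.

The resulting $W$ points are i.i.d. and independent of the series. Their density $f$ is supported in $[-6,6]^D$ and satisfies

$$f\le(2/n)^k/\mathrm{vol}(\Omega_a)=O_k(1).$$

It can be evaluated in $O(\log W)$ time. The standard Gaussian density $G$ is bounded below on this cube. Hence $G=\kappa f+(1-\kappa)\tilde f$ for a constant $\kappa\in(0,1/2]$ and a density $\tilde f$. We sample from $\tilde f$ by drawing from $G$ and accepting with probability $1-\kappa f/G$.

Now generate $R=\lceil2W/\kappa\rceil$ probes. Each is, with probability $\kappa$, the next unused encoded point, or a fresh sample from $f$ if none remains. Otherwise it is drawn from $\tilde f$. These probes are i.i.d. standard Gaussian vectors, independent of the series. They include all $W$ encoded points except with probability $e^{-\Omega(W)}$, in which case we solve OV by brute force. ∎

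The Gaussian case also has a worst-case consequence. Given an $n$-vertex graph, put $j=\lceil3/\epsilon\rceil$, $K=n^j$ and $k=3\lceil c\rceil j$. For each $j$-tuple of vertices that forms a clique, take the box whose factors all equal its common neighborhood. Give the other tuples empty boxes. There is a $(k+j)$-clique exactly when some $k$-clique lies in a box.

With $\alpha=0$, a sample of $O(n^k\log n)$ Gaussian probes meets every $\Omega_a$ with probability at least $1-n^{-k-j}$. The calculation in (9) now gives $L^c=O(n^k)$ and $L^{1/2-\epsilon}=O(n^{j-3/2})$. Algorithms with the running time in (b) for all $D$ would therefore detect $(k+j)$-cliques in expected time $O(n^{k+j-1})$. The reduction uses no fast matrix multiplication, and combinatorial algorithms with such a saving are conjectured not to exist (Abboud et al., 2015b).

## 5 Conclusions and Future Work

For bounded scalar series, squared cost, no warping window and constant probe length, a Gaussian RWS feature can be computed exactly in $L^{1/2+o(1)}$ expected time after linear preprocessing. Under the average-case OV hypothesis, no smaller exponent holds for all constant probe lengths. Under the worst-case hypothesis, the corresponding exponent for $\alpha$-offset probes is $(1+\alpha)/2$.

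The guarantee is asymptotic. The factor $(D\log L)^{O(D)}$ is large at the probe lengths used in practice, and we have not measured running times. Directions for future work include: i) reducing this factor to a polynomial in $D$ and $\log L$ for Gaussian probes; ii) deriving Theorem 3(b) from Hypothesis 1; and iii) treating other ground costs and multivariate series.

## Appendix

### A.1 Proof of Lemma 2

**Lemma 2 (Slopes of near-optimal lines).** *Consider finitely many affine functions of $s\in\mathbb R$ whose slopes lie in an interval of length $\Lambda$. Let $\eta,z>0$. The set of $s$ at which two $\eta$-optimal functions have slopes differing by more than $z$ has Lebesgue measure at most $8\eta\Lambda/z^2$.*

*Proof.* Let $\psi$ be the pointwise minimum, and put $y=4\eta/z$. If a function of slope $a$ is $\eta$-optimal at $s$, then $\psi(s\pm y)\le\psi(s)+\eta\pm ya$. The slopes of two such functions therefore differ by at most

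$$\chi(s)+\frac{2\eta}y=\chi(s)+\frac z2,\qquad\text{where}\quad\chi(s)=\frac{2\psi(s)-\psi(s-y)-\psi(s+y)}y .$$

The function $\psi$ is concave and piecewise linear. A breakpoint $s_0$ at which its slope drops by $d$ contributes $d\,(1-|s-s_0|/y)_+$ to $\chi$. The drops sum to at most $\Lambda$, so $\chi\ge0$ and $\int\chi\le y\Lambda$. Thus $\{\chi>z/2\}$ has measure at most $2y\Lambda/z=8\eta\Lambda/z^2$. ∎

### A.2 Proof of Lemma 1

We first analyze the segmentation cost $Q_0$ of the base series $x^0$. Subtract $s$ from both the series and the probe, which changes no cost. Put $u=w_D$ and $e_B=gB-s$, so $|e_B|\le0.1$. The low entries $e_B-y_i$ lie in $[-5.1,-3.9]$, and the high entries $e_B+y_i$ lie in $[3.9,5.1]$. Call rows $2,\dots,D-1$ the *middle rows*.

Let $A_B$ and $A'_B$ be the costs of assigning all of period $B$ to row $1$ and to row $D$, respectively. The period has mean $e_B$ and $w_1=-u$, so

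$$A_B-A'_B=8pu\,e_B .$$

Let $\Psi_B$ be the cost of assigning each entry of period $B$ to the row whose value is nearest to it. Define

$$\Phi(B)=\sum_{B'<B}A_{B'}+\Psi_B+\sum_{B'>B}A'_{B'} .$$

**Step 1: using the middle rows in a second period is costly.** Given a segmentation $t$, let $B$ be the first period with an entry outside row $1$. Take $B=m$ if there is none. A later period $B'$ uses only the middle rows and row $D$.

Assigning a low entry $v$ to a middle row $l$ instead of row $D$ adds

$$(w_l-u)(w_l+u-2v)\ge3\,(4.9+7.8)>38 .$$

If some low entry of period $B'$ is in row $D$, then so are all its high entries. Otherwise all $p$ low entries pay this surcharge, while the high entries save at most $4.2^2p<18p$. In both cases the period costs at least $A'_{B'}$, and at least $A'_{B'}+1$ unless it lies entirely in row $D$. Therefore

$$Q_0(t)\ge\Phi(B),\tag{10}$$

with an excess of at least $1$ if a later period uses a middle row.

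**Step 2: the cost is nearly quadratic in the period.** Let $B_0=\lfloor s/g\rfloor$. Then $B_0\ge1$ and $B_0+K-1<m$.

Shifting an entry by $g$ changes its cost in any row by at most $21g$. Hence $|A'_{B+1}-A'_B|$ and $|\Psi_{B+1}-\Psi_B|$ are each at most $42pg$. Also $|e_{B_0+d}-gd|\le g$. Since

$$\Phi(B+1)-\Phi(B)=(A_B-A'_B)+(A'_B-A'_{B+1})+(\Psi_{B+1}-\Psi_B),$$

the increment at $B=B_0+d$ is within $92pg$ of $8pugd$. Summing, for either sign of $d$, shows that $\Phi(B_0+d)-\Phi(B_0)$ is within $92pg|d|$ of $4pug\,d(d-1)$. Using $0.9\le u\le1$ and $d^2-96|d|\ge-2304$, we obtain

$$pg\,(2d^2-2304)\le\Phi(B_0+d)-\Phi(B_0)\le100\,pg\,d^2 .\tag{11}$$

**Step 3: only regular segmentations compete.** Call $B$ *near* if $|e_B|\le1/(8p)$. In a near period, (7) shows that high entry $i$ lies below $(w_{l+1}+w_{l+2})/2$ exactly when $i\le i_l(a_l)$. Its distance from this midpoint is at least $1/(4p)$.

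Put $i_0=0$, $i_q=p$, and $i_l=i_l(a_l)$ for $l\in[k]$. The nearest-row assignment sends the low entries to row $1$ and the high entries $i_{l-1}<i\le i_l$ to row $l+1$. Extend it by row $1$ before the period and row $D$ after it. Call the result the *regular* segmentation $t^B$. It satisfies $Q_0(t^B)=\Phi(B)$.

Within a near period, moving a high entry to another middle row adds at least $2\cdot\frac1{2q}\cdot\frac1{4p}=\mu$, by (8). Any other change of an entry's row adds more than $1$. Together with Step 1, a segmentation that is not regular and whose period $B$ is near has $Q_0(t)\ge\Phi(B)+\mu$.

If $B=B_0+d$ is not near, then $|d|\ge1/(8pg)-1\ge1/(16pg)$. In this case $2pgd^2\ge1/(128pg)\ge\mu$. By (10) and (11), every segmentation that is not regular therefore satisfies

$$Q_0(t)\ge\Phi(B_0)+\mu-2304pg .\tag{12}$$

**Step 4: the marks test the boxes.** The series $x$ and $x^0$ have the same total sum. By (1), the cost for $x$ is

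$$Q(t)=Q_0(t)+\|x\|_2^2-\|x^0\|_2^2-2\theta\sum_{l:\ t_l\text{ marked}}\delta_l .$$

By (8), $\sum_l|\delta_l|=2w_{D-1}\le10$. The last term thus has absolute value at most $20\theta=\mu/5$.

In a regular segmentation $t^B$, the first and last cuts are unmarked, and $t_{l+1}$ is marked exactly when $a_l\notin\Pi_{B,l}$. Each such mark adds $2\theta(w_{l+2}-w_{l+1})\ge\gamma$. So the last term is $0$ if $a\in\Pi_B$, and it is at least $\gamma$ otherwise.

The period $B_0$ is near. Set

$$Y=Q_0(t^{B_0})+\|x\|_2^2-\|x^0\|_2^2 .$$

Binary search for $B_0$ and the prefix sums of $x^0$ give $Y$ in the stated time.

Suppose $a$ belongs to a box. By periodicity, $a\in\Pi_B$ for some $B=B_0+d$ with $0\le d<K$. This period is near because $|e_B|\le gK$. Since $B<m$, the segmentation $t^B$ has no empty row. Hence (2) and (11) give

$$\phi_\omega(x)\le Q(t^B)\le Y+100pgK^2=Y+\gamma/100 .$$

Suppose $a$ belongs to no box. By (11), every regular segmentation costs at least $Y+\gamma-2304pg$. By (12), every other segmentation costs at least $Y+4\mu/5-2304pg$. Since $4\mu/5\ge\gamma$ and $2304pg<\gamma/4$, Proposition 1 gives $\phi_\omega(x)\ge Q^*\ge Y+3\gamma/4$. ∎
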